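\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\view}{\operatorname{view}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\DTIME}{\mathrm{DTIME}}

\title{Near-Optimal Hardness of Metric Labelling\\
for Constrained and Unconstrained MAP Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the known approximation algorithms for Maximum a
Posteriori (MAP) inference with metric pairwise potentials are essentially the
best possible. For $n$ variables and $k$ labels, metric labelling can be
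approximated within $O(\min\{\log k,\log n\})$. Its balanced version, which has
label count constraints, has a bicriteria $O(\log n)$-approximation. We prove that
neither problem can be approximated within $(\log n)^{1-\epsilon}$ unless NP has
quasi-polynomial time algorithms, or within $o(\log n/\log\log n)$ unless NP has
subexponential time algorithms. The previous lower bound, from 2004, was
$(\log n)^{1/2-\epsilon}$. We also prove that a factor of $\Omega(\log k)$ is
NP-hard when the labels form a two-dimensional grid with the $\ell_1$ distance,
although one-dimensional labels can be handled exactly by a mincut. More
generally, for every concave penalty on two-dimensional labels we determine the
optimal approximation ratio up to an absolute constant. The reductions use only
the basic PCP theorem.
\end{abstract}

\section{Introduction}

A pairwise Markov Random Field (MRF) describes a labelling of the vertices of a
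graph through an energy function. The unary terms of the energy express evidence
about single vertices, and its pairwise terms ask neighbours to take similar
labels. Maximum a Posteriori (MAP) inference is the problem of minimizing this
energy. When similarity is measured by a metric on the labels, the problem is
called \emph{metric labelling}~\cite{KT}. It is a standard model for segmentation,
stereo, image restoration and motion estimation~\cite{BVZ}.

In many applications something is also known about the statistics of the solution,
such as the number of vertices that take each label. Lim, Jung and
Kohli~\cite{LJK} handle such constraints through the Lagrangian dual. Their method
applies whenever the unconstrained problem can be solved, for instance by a
mincut. This is the case for two labels, and for labels on a line with a convex
penalty~\cite{Ishikawa}.

For other label spaces one has to approximate. With $n$ vertices and $k$ labels,
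the algorithm of Kleinberg and Tardos~\cite{KT}, combined with optimal tree
embeddings~\cite{FRT}, has ratio $O(\log k)$. A ratio of $O(\log n)$ is also
known~\cite{Archer}. Under label count constraints, Naor and Schwartz~\cite{NS}
obtain ratio $O(\log n)$ while exceeding the counts by a factor of $O(\log k)$.
These results leave two basic questions. Is a loss of about $\log n$ necessary?
And can a logarithmic loss be avoided for the low-dimensional label spaces that
occur in practice, such as displacement vectors?

\subsection{Our contribution}

We answer the first question up to a factor of $\log\log n$. Metric labelling has
no $(\log n)^{1-\epsilon}$-approximation unless NP has quasi-polynomial time
algorithms. It has no $o(\log n/\log\log n)$-approximation unless NP has
subexponential time algorithms (Theorem~\ref{thm:main}). The same bounds hold under
label count constraints, however much the algorithm is allowed to violate them
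(Corollary~\ref{cor:balanced}).

We answer the second question in the negative. If the labels form a square grid in
the plane with the $\ell_1$ distance, it is NP-hard to achieve ratio $c\log k$,
where $c>0$ is an absolute constant (Corollary~\ref{cor:plane}). Thus, in terms of
$k$, two-dimensional labels are already as hard as arbitrary metrics. This is a
special case of Theorem~\ref{thm:plane}, which gives the optimal ratio, up to a
constant, for every concave function of the distance in the plane.

The idea is to make one edge serve many scales. We encode a formula so that a
satisfying assignment gives labels that move in unit steps along paths of length
$L$. If the formula is far from satisfiable, the labels must jump by $\Omega(L)$
on a constant fraction of the paths. At a single scale this gives only a constant
gap. We then run $h$ copies, with geometrically increasing $L$, on the same edges.
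The unit steps are paid for once, whereas the costs of jumps of different sizes
add up. The gap becomes $\Omega(h)$, with only $2^{O(h)}$ labels.

\subsection{Related work}

The closest earlier result is due to Chuzhoy and Naor~\cite{CN}. They ruled out
constant ratios unless $\PP=\NP$, and the ratio $(\log n)^{1/2-\epsilon}$ unless NP
has quasi-polynomial time algorithms. To our knowledge this has remained the best
bound in terms of $n$. Like them, we use products of clause--variable tests. Their
reduction needs a number of tests quadratic in the gap, and ours needs a linear
number.

Karloff et al.~\cite{KKMR} showed that the earthmover linear program~\cite{CKNZ}
has integrality gap $\Omega(\log k)$ when the label metric is an expander.
Manokaran et al.~\cite{MNRS} turned such gaps into hardness under the Unique Games
Conjecture, for which a proof has recently appeared~\cite{UG}. Together these
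results give NP-hardness of a factor $\Omega(\log k)$ for \emph{constant} $k$ and
general metrics. So in part~(i) of Theorem~\ref{thm:main} only the proof is new.
This route gives no bound close to $\log n$, and the expander metrics it uses are
far from two-dimensional.

Counting long edges at every scale is a classical way to prove lower bounds for
tree embeddings~\cite{AKPW,GNRS}. Our construction in the plane uses edges that
move only a small part of the candidate labels. A similar device, with two
candidates, appears in the gap instance of~\cite{KKMR}. Lower bounds for embedding
the planar earthmover distance into $L_1$~\cite{NaorSch,GORY} limit those rounding
schemes that preserve marginals (see~\cite{Charikar}). Our bounds apply to all
efficient algorithms.

\section{Setup and preliminaries}

\subsection{Energy minimization}

An instance of metric labelling consists of a graph $G=(V,E)$ with $n$ vertices
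and weights $w_{uv}\ge0$, a set $\cL$ of $k$ labels with a metric $d$, and unary
potentials $\phi_u:\cL\to\mathbb{R}_{\ge0}$. The energy of $x\in\cL^V$ is
\begin{equation}\label{eq:energy}
 f(x)=\sum_{u\in V}\phi_u(x_u)+\sum_{\{u,v\}\in E}w_{uv}\,d(x_u,x_v).
\end{equation}
We call $d(x_u,x_v)$ the \emph{stretch} of the edge $\{u,v\}$. An algorithm has
\emph{ratio} $\rho$ if it always returns a labelling of energy at most
$\rho\min_x f(x)$. Logarithms are to base $2$, and $m$ denotes the input length in
complexity classes.

In our instances each vertex $u$ has a nonempty \emph{list} of labels. The
potential $\phi_u$ is zero on the list and equals
$1+\max_{a,b} d(a,b)\cdot\sum_{\{v,v'\}\in E}w_{vv'}$ elsewhere. Every minimizer
then respects the lists, so we consider only labellings that do.

The following lemma adds up the costs of different scales.

\begin{lemma}\label{lem:sum}
Let $0\le\theta_1\le\dots\le\theta_h$, and let $L_1,\dots,L_h>0$ satisfy
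$L_{i+1}\ge2L_i$. Suppose that, for each $i$, the edges of stretch at least
$\theta_i$ under $x$ have total weight at least $\eta/L_i$. Then
$f(x)\ge\frac{\eta}{2}\sum_{i=1}^h\theta_i/L_i$.
\end{lemma}
\begin{proof}
Put $\theta_0=0$ and $1/L_{h+1}=0$. Every $z\ge0$ satisfies
$z\ge\sum_{i\ge1:\,\theta_i\le z}(\theta_i-\theta_{i-1})$. Hence
\[
 f(x)\ge\eta\sum_{i=1}^h\frac{\theta_i-\theta_{i-1}}{L_i}
 =\eta\sum_{i=1}^h\theta_i\Big(\frac1{L_i}-\frac1{L_{i+1}}\Big)
 \ge\frac\eta2\sum_{i=1}^h\frac{\theta_i}{L_i}.\qedhere
\]
\end{proof}

\subsection{Energy minimization with constraints}

In \emph{balanced metric labelling}~\cite{NS} we are also given a capacity $\ell$,
and the problem is
\begin{equation}\label{eq:balanced}
 \min_x\big\{f(x):|\{u:x_u=a\}|\le\ell\ \text{ for all }a\in\cL\big\}.
\end{equation}
A bicriteria algorithm may exceed the capacity. Its energy is still compared with
the optimum of~\eqref{eq:balanced}.

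\subsection{Clause--variable tests}

Consider a CNF formula in which every clause has three literals, indexed by
$-1,0,1$. A \emph{test} $e$ consists of a clause $C(e)$ and an index $j$. We write
$X(e)$ for the variable of the $j$-th literal of $C(e)$. The test accepts the pairs
\[
 R_e=\big\{(\alpha,\beta)\in\{-1,0,1\}\times\{0,1\}:
 \alpha\ne j,\text{ or }X(e)=\beta\text{ makes the $j$-th literal true}\big\}.
\]
Note that every value of $\alpha$, and every value of $\beta$, occurs in some pair
of $R_e$. Let $\cT$ be the set of tests and $N=|\cT|$.

A \emph{strategy} $(A,B)$ gives a value $A(C)\in\{-1,0,1\}$ to each clause and a
value $B(X)\in\{0,1\}$ to each variable. It passes $e$ if
$(A(C(e)),B(X(e)))\in R_e$. A satisfiable formula has a strategy that passes all
tests: take a satisfying assignment $B$, and let $A$ point to true literals. We
call the formula \emph{$\gamma$-far} if every strategy fails at least $\gamma N$
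tests. If $B$ falsifies a clause, then one of the three tests of that clause
fails. The PCP theorem can therefore be stated as follows.

\begin{fact}[\cite{AS,ALMSS}]\label{fact:pcp}
There are a constant $\gamma\in(0,1)$ and a polynomial time reduction from SAT to
formulas as above that maps satisfiable instances to satisfiable formulas and
unsatisfiable instances to $\gamma$-far formulas.
\end{fact}

We will stretch each test into a path that runs from its clause to its variable.

\begin{definition}[View]
For $e\in\cT$, an even integer $M\ge2$ and $s\in\{0,\dots,M\}$, the view
$\view_M(e,s)$ is $C(e)$ if $s=0$, is $X(e)$ if $s=M$, and is $e$ otherwise.
Clauses, variables and tests are regarded as distinct objects.
\end{definition}

\begin{lemma}\label{lem:switch}
Let the formula be $\gamma$-far and let $M\ge2$ be even. For all $e\in\cT$ and
$s\in\{0,\dots,M\}$, let $(\alpha(e,s),\beta(e,s))\in R_e$. Suppose that
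$\alpha(e,0)$ depends only on $C(e)$, and that $\beta(e,M)$ depends only on $X(e)$.
Then at least $\gamma N$ tests $e$ have a \emph{switch}, that is, an index $s$ with
\[
 0\le s<M/2\ \text{ and }\ \alpha(e,s)\ne\alpha(e,s+1),\qquad\text{or}\qquad
 M/2\le s<M\ \text{ and }\ \beta(e,s)\ne\beta(e,s+1).
\]
\end{lemma}
\begin{proof}
Define a strategy by $A(C(e))=\alpha(e,0)$ and $B(X(e))=\beta(e,M)$. If $e$ has no
switch, then $(A(C(e)),B(X(e)))=(\alpha(e,M/2),\beta(e,M/2))\in R_e$. So every
failed test has a switch.
\end{proof}

\section{Hardness for general metrics}\label{sec:general}

\subsection{Reduction description}

Fix $h\ge1$ and let $L_i=2^i$ for $1\le i\le h$. For a time
$t\in\{0,\dots,2^h\}$, let $s_i(t)$ be the distance from $t$ to the nearest
multiple of $2L_i$. Thus $s_i$ moves back and forth between $0$ and $L_i$ in unit
steps.

For each tuple $\be=(e_1,\dots,e_h)\in\cT^h$ and each time $t$ there is a vertex
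\[
 v(\be,t)=\big(t,\ \view_{L_1}(e_1,s_1(t)),\dots,\view_{L_h}(e_h,s_h(t))\big).
\]
Different tuples $\be$ give the same vertex when their views agree. For each $\be$
and each $t<2^h$, we join $v(\be,t)$ to $v(\be,t+1)$ by an edge of weight
$(2N)^{-h}$. The weights of parallel edges are added, so the total weight is $1$.

For $\alpha\in\{-1,0,1\}^h$ and $\beta\in\{0,1\}^h$, define
\begin{equation}\label{eq:point}
 p(\alpha,\beta,t)=\Big(\big(L_i-s_i(t)\big)\alpha_i,\ \ s_i(t)\,\beta_i\Big)_{i=1}^h
 \in\mathbb{Z}^{2h}.
\end{equation}
The labels are all these points, and $d$ is the $\ell_\infty$ distance. The list of
$v(\be,t)$ is
\begin{equation}\label{eq:list}
 \{p(\alpha,\beta,t):(\alpha_i,\beta_i)\in R_{e_i}\text{ for all }i\}.
\end{equation}
This list depends only on the vertex. Indeed, if $s_i(t)=0$, then
\eqref{eq:point} does not involve $\beta_i$, and every value of $\alpha_i$ is
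allowed whatever $e_i$ is. The case $s_i(t)=L_i$ is symmetric. In all other cases
the vertex contains $e_i$.

The instance can be built in time $N^{O(h)}$, and it satisfies
\begin{equation}\label{eq:size}
 n\le2(2N)^h,\qquad k\le2\cdot12^h.
\end{equation}

\paragraph{Example of the construction}
Let $h=2$, and write $C_i=C(e_i)$ and $X_i=X(e_i)$. The tuple $(e_1,e_2)$ gives the
following path.
\[
\begin{array}{c|c|c}
 t&\text{vertex}&p(\alpha,\beta,t)\\ \hline
 0&(0,C_1,C_2)&(2\alpha_1,\ 0,\ 4\alpha_2,\ 0)\\
 1&(1,e_1,e_2)&(\alpha_1,\ \beta_1,\ 3\alpha_2,\ \beta_2)\\
 2&(2,X_1,e_2)&(0,\ 2\beta_1,\ 2\alpha_2,\ 2\beta_2)\\
 3&(3,e_1,e_2)&(\alpha_1,\ \beta_1,\ \alpha_2,\ 3\beta_2)\\
 4&(4,C_1,X_2)&(2\alpha_1,\ 0,\ 0,\ 4\beta_2)
\end{array}
\]
If $\alpha$ and $\beta$ stay fixed along the path, each edge has stretch at most
$1$. Changing $\alpha_2$ in the first half of the path, or $\beta_2$ in the second
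half, causes a stretch of at least $2$.

\subsection{Correctness of the reduction}

We now bound the minimum energy in the two cases of Fact~\ref{fact:pcp}. The
remaining proofs of the paper are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:yesA}
If the formula is satisfiable, some labelling gives every edge stretch at most
$1$. Its energy is at most $1$.
\end{lemma}

\begin{lemma}\label{lem:noA}
If the formula is $\gamma$-far, then for every labelling and every $i$, the edges
of stretch at least $L_i/2$ have total weight at least $\gamma/L_i$. Consequently,
every labelling has energy at least $\gamma h/4$.
\end{lemma}

Different choices of $h$ give the three parts of our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for polynomial
time algorithms for metric labelling.
\begin{enumerate}
\item[(i)] For every fixed $k\ge2$, no algorithm has ratio $c\log k$, unless
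$\PP=\NP$.
\item[(ii)] Let $\epsilon\in(0,1)$. Unless
$\NP\subseteq\DTIME(2^{(\log m)^{O(1)}})$, no algorithm has ratio
$(\log n)^{1-\epsilon}$, and none has ratio $c\log k$ on the instances with
$2^{(\log n)^{1-\epsilon}}\le k\le n$.
\item[(iii)] Unless $\NP\subseteq\bigcap_{\delta>0}\DTIME(2^{m^\delta})$, no
algorithm has ratio $o(\log n/\log\log n)$, even when $k\le n$.
\end{enumerate}
\end{theorem}

\section{Hardness for labels in the plane}\label{sec:plane}

The labels of Section~\ref{sec:general} have $2h$ coordinates, and the
$\ell_\infty$ distance lets all of them move for the price of one. To obtain
labels in the plane, we add the $h$ pairs of coordinates together. The motions of
the different scales then add up as well, so we need another way to share their
cost.

\subsection{The planar reduction}

We give each scale its own clock and round the labels to integers. The clocks run
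so slowly that a tick usually changes at most one of the rounded quantities. The
same change can be caused by different clocks, and these clocks can then share one
edge.

Fix $h\ge1$ and put
\[
 L_i=256^i,\qquad Q=27^h,\qquad M_i=QL_i,\qquad
 \Omega=\prod_{i=1}^h\{0,\dots,M_i\},\qquad Z=N^h|\Omega|.
\]
We write $L=(L_i)_i$ and $M=(M_i)_i$. For an integer $z$, let $\rd(z)$ be the
integer nearest to $z/Q$. There are no ties because $Q$ is odd, and
$\rd(-z)=-\rd(z)$.

\begin{definition}[Code]
Let $S$ contain exactly one vector from each pair $\pm\sigma$ of nonzero vectors in
$\{-1,0,1\}^h$. The code of $t\in\Omega$ is
$\kappa(t)=(\rd(\sigma\cdot t))_{\sigma\in S}$.
\end{definition}

For $\be\in\cT^h$ and $t\in\Omega$ there is a vertex
\[
 v(\be,t)=\big(\kappa(t),\ \view_{M_1}(e_1,t_1),\dots,\view_{M_h}(e_h,t_h)\big).
\]
Note that the vertex records the code of $t$ and not $t$ itself. Its list is given
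by~\eqref{eq:list}, where now
\begin{equation}\label{eq:point2}
 p(\alpha,\beta,t)=\big(\rd(\alpha\cdot(M-t)),\ \rd(\beta\cdot t)\big)
 =\big(\alpha\cdot L-\rd(\alpha\cdot t),\ \rd(\beta\cdot t)\big)\in\mathbb{Z}^2 .
\end{equation}
This point depends on $t$ only through $\kappa(t)$. It does not depend on $\beta_i$
if $t_i=0$, or on $\alpha_i$ if $t_i=M_i$. So, as before, the list depends only on
the vertex. All labels lie in $[-2L_h,2L_h]^2$, and stretch is measured by the
$\ell_1$ distance.

Let $\one_i$ be the $i$-th unit vector. An \emph{$i$-step} is a triple $(\be,t,i)$
with $t_i<M_i$. It \emph{joins} $v(\be,t)$ and $v(\be,t+\one_i)$. Two distinct
vertices $u,v$ form an edge if some step joins them, and the weight of this edge is
\begin{equation}\label{eq:weight}
 w_{uv}=\frac QZ\,\max_{1\le i\le h}\big|\{\text{$i$-steps that join $u$ and $v$}\}\big| .
\end{equation}
The saving comes from taking a maximum in~\eqref{eq:weight} rather than a sum.
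Since $|\Omega|=2^{O(h^2)}$, the instance can be built in time
$N^{O(h)}2^{O(h^2)}$.

\begin{lemma}\label{lem:yesB}
If the formula is satisfiable, there is a labelling in which every edge has stretch
at most $2$, and the edges of nonzero stretch have total weight at most $6$.
\end{lemma}

\begin{lemma}\label{lem:noB}
If the formula is $\gamma$-far, then for every labelling and every $i$, the edges
of stretch at least $L_i/4$ have total weight at least $\gamma/(4L_i)$.
Consequently, every labelling has energy at least $\gamma h/32$.
\end{lemma}

\subsection{Concave penalties}

Lemmas~\ref{lem:yesB} and~\ref{lem:noB} control each scale separately, so they
apply to other penalties too. Let $\psi:[0,\infty)\to[0,\infty)$ be concave and
nondecreasing, with $\psi(0)=0$ and $\psi(1)>0$. Consider the labels
$\{1,\dots,K\}^2$ with the metric $d(a,b)=\psi(\|a-b\|_1)$, and define
\begin{equation}\label{eq:D}
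 D_\psi(K)=\max_{r\in\{1,\dots,K\}}\ \sum_{j\ge0:\ 2^jr\le K}
 \frac{\psi(2^jr)}{2^j\,\psi(r)} .
\end{equation}

\begin{theorem}\label{thm:plane}
There are absolute constants $c,C>0$ such that the following holds for every such
$\psi$ and every fixed $K\ge2$. Metric labelling with this label space has a
randomized polynomial time algorithm with expected ratio $C\,D_\psi(K)$. It has no
polynomial time algorithm with ratio $c\,D_\psi(K)$, unless $\PP=\NP$.
\end{theorem}

The upper bound is the algorithm of~\cite{KT} applied to a randomly shifted
quadtree, a standard embedding (see e.g.~\cite{IT}). Our contribution is the lower
bound. Replacing $\ell_1$ by $\ell_2$ or $\ell_\infty$, or approximating the values
of $\psi$ by rationals, changes only the constants.

\begin{corollary}\label{cor:plane}
There is an absolute constant $c>0$ such that the following hold for the labels
$\{1,\dots,K\}^2$ with the $\ell_1$ distance. For fixed $k=K^2\ge4$, no polynomial
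time algorithm has ratio $c\log k$, unless $\PP=\NP$. If $K$ is part of the input,
none has ratio $c\sqrt{\log n}$, unless $\NP\subseteq\DTIME(2^{O(\log^2m)})$.
\end{corollary}

\section{Applications}

\subsection{Labelling problems in computer vision}

In optical flow and non-rigid registration, a label is a displacement in the
plane~\cite{SKH}. With the $\ell_1$ penalty, the pairwise terms split into a
horizontal part and a vertical part. Each part alone is a mincut
problem~\cite{Ishikawa}, and only the unary terms couple them. For arbitrary graphs
and unary terms, evaluating~\eqref{eq:D} gives the following optimal ratios.

\begin{center}
\begin{tabular}{lll}\hline
 Penalty&$\psi(z)$&Optimal ratio\\ \hline
 Total variation&$z$&$\Theta(\log K)$\\
 Truncated linear&$\min\{z,\tau\}$, \ $2\le\tau\le K$&$\Theta(\log\tau)$\\
 Power&$z^p$, \ $0<p<1$&$\Theta(\min\{\log K,\ 1/(1-p)\})$\\ \hline
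\end{tabular}
\end{center}

\paragraph{Voxel grids}
The lower bounds also hold when $G$ is a weighted three-dimensional grid. Given an
instance on the vertices $1,\dots,n$, take an $n\times n\times2$ grid. Represent
vertex $i$ by row $i$ of the first layer, column $i$ of the second layer, and the
edge between the layers at $(i,i)$. Give these edges a weight so large that every
minimizer is constant on each such set, and put $\phi_i$ on one of its voxels. For
$i<j$, give weight $w_{ij}$ to the edge between the layers at $(i,j)$. Set all other
terms to zero. The minimum energy is unchanged.

\subsection{Combinatorial optimization}

\paragraph{Balanced metric labelling}
The ratio of Naor and Schwartz~\cite{NS} cannot be improved much, even at the price
of a larger violation of the capacity.

\begin{corollary}\label{cor:balanced}
Let $\ell\ge1$ be any capacity. Under the respective assumptions of
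Theorem~\ref{thm:main}(ii) and~(iii), no polynomial time algorithm
for~\eqref{eq:balanced} has ratio $(\log n)^{1-\epsilon}$ or
$o(\log n/\log\log n)$. This holds even if the algorithm may exceed the capacity
by an arbitrary amount.
\end{corollary}

\paragraph{Lagrangian lower bounds}
The earthmover relaxation~\cite{CKNZ} gives each vertex $u$ a distribution $\mu_u$
on the labels. In~\eqref{eq:energy} it replaces $\phi_u(x_u)$ by its expectation,
and $d(x_u,x_v)$ by the least expected distance over all couplings of $\mu_u$ and
$\mu_v$. Its value is the best bound that Lagrangian decomposition into trees can
certify~\cite{KPT}. The following needs no complexity assumption.

\begin{corollary}\label{cor:lp}
For the labels $\{1,\dots,K\}^2$ with the $\ell_1$ distance, the earthmover
relaxation has integrality gap $\Omega(\log K)$.
\end{corollary}

\section{Conclusions}

This paper shows that a nearly logarithmic loss is unavoidable in MAP inference
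with metric potentials, with or without label count constraints. For
two-dimensional labels, tree embeddings are optimal up to a constant for every
concave penalty. Some questions remain open. In terms of $n$, a factor of
$\log\log n$ separates the upper and lower bounds, and the lower bounds that grow
with $n$ need assumptions stronger than $\PP\ne\NP$. For labels in the plane, our
bound is tight in $k$ but is only $\Omega(\sqrt{\log n})$ in $n$. Finally, our
graphs are not planar, so the results do not cover the four-neighbour pixel grid.

\newpage
\appendix
\noindent{\bf\LARGE Appendix}

\section{Proofs}\label{sec:proofs}

For a strategy $(A,B)$ and $\be\in\cT^h$, we write $A(\be)=(A(C(e_i)))_i$ and
$B(\be)=(B(X(e_i)))_i$. A \emph{witness} for a label of $v(\be,t)$ is a pair
$(\alpha,\beta)$ such that the label equals $p(\alpha,\beta,t)$ and
$(\alpha_i,\beta_i)\in R_{e_i}$ for all $i$. Every label in the list has a witness.

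\subsection{Proof of Lemma \ref{lem:yesA}}
\begin{proof}
Let $(A,B)$ pass all tests, and give $v(\be,t)$ the label $p(A(\be),B(\be),t)$. This
label uses $A(C(e_i))$ only if $s_i(t)<L_i$, and in that case the view determines
$C(e_i)$. It uses $B(X(e_i))$ only if $s_i(t)>0$, and in that case the view
determines $X(e_i)$. So the label depends only on the vertex, and it lies in the
list.

From time $t$ to time $t+1$, each $s_i$ changes by $1$. Hence each coordinate
of~\eqref{eq:point} changes by at most $1$. The total weight of the edges is $1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noA}}
\begin{proof}
Fix a labelling and an index $i$. Divide $[0,2^h]$ into $2^h/L_i$ consecutive
intervals of length $L_i$. Fix one interval, and fix the tests $e_j$ for $j\ne i$.
On this interval $s=s_i(t)$ runs through $0,\dots,L_i$, in increasing or decreasing
order.

For each $e=e_i$ and each $s$, choose a witness for the label of $v(\be,t)$. Let
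$(\alpha(e,s),\beta(e,s))$ be its $i$-th pair. At $s=0$ the vertex depends on $e$
only through $C(e)$, and coordinate $2i-1$ of its label is $L_i\,\alpha(e,0)$. So
$\alpha(e,0)$ depends only on $C(e)$. In the same way, $\beta(e,L_i)$ depends only
on $X(e)$. By Lemma~\ref{lem:switch}, at least $\gamma N$ tests have a switch.

At a switch with $s<L_i/2$, coordinate $2i-1$ of the label changes by
\[
 |(L_i-s)\,\alpha(e,s)-(L_i-s-1)\,\alpha(e,s+1)|\ge(L_i-s)-1\ge L_i/2 .
\]
At a switch with $s\ge L_i/2$, coordinate $2i$ changes by $s$ or $s+1$. In both
cases the edge has stretch at least $L_i/2$.

Summing over the intervals and over the other tests, the edges of stretch at least
$L_i/2$ have total weight at least
\[
 \frac{2^h}{L_i}\cdot N^{h-1}\cdot\gamma N\cdot(2N)^{-h}=\frac{\gamma}{L_i}.
\]
Lemma~\ref{lem:sum} with $\theta_i=L_i/2$ and $\eta=\gamma$ gives the bound on the
energy.
\end{proof}

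\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Apply Fact~\ref{fact:pcp} to a SAT instance of length $m$, so that $N\le m^{O(1)}$.
By repeating all clauses equally often, we may assume that $N$ exceeds any given
constant. By Lemmas~\ref{lem:yesA} and~\ref{lem:noA}, an algorithm whose ratio on
our instance is less than $\gamma h/4$ decides satisfiability. We may add isolated
vertices, and we may add points of $\mathbb{Z}^{2h}$ as labels that belong to no
list. By~\eqref{eq:size}, we may therefore take $n=2(2N)^h$ and any
$k\ge2\cdot12^h$. Note that $h\le\log n\le3h\log N$. Let $c=\gamma/40$.

(i) If $k<24$, then $c\log k<1$ and there is nothing to prove. Otherwise let $h$ be
the largest integer with $2\cdot12^h\le k$. Then $\log k\le9h$, so
$c\log k<\gamma h/4$. The reduction takes polynomial time because $h$ is a constant.

(ii) Let $h=\lceil(\log N)^{2/\epsilon}\rceil$ and $k=2\cdot12^h\le n$. Then
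$\log n\le3h^{1+\epsilon/2}$, and so $(\log n)^{1-\epsilon}\le3h^{1-\epsilon/2}$.
For large $N$ this is less than $\gamma h/4$, and hence less than $\log k$. As in
(i), $c\log k<\gamma h/4$. Either algorithm would therefore decide SAT in time
$N^{O(h)}=2^{(\log m)^{O(1)}}$.

(iii) Fix $\delta>0$, and let $h=\lceil N^\delta\rceil$ and $k=2\cdot12^h\le n$.
Then $\log\log n\ge\delta\log N$, so $\log n/\log\log n\le3h/\delta$. A ratio of
$o(\log n/\log\log n)$ is therefore less than $\gamma h/4$ for large $N$. Such an
algorithm would decide SAT in time $2^{O(N^\delta\log N)}$. Since $\delta$ is
arbitrary and every problem in NP reduces to SAT in polynomial time, the claim
follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:yesB}}

We use the notation of Section~\ref{sec:plane}. Let $q=(Q+1)/2$, so that
$\rd(z)\ne\rd(z-1)$ exactly when $z\equiv q\pmod Q$. An $i$-step changes
$\sigma\cdot t$ by $\sigma_i$. So it changes coordinate $\sigma$ of the code
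exactly when $\sigma_i\ne0$ and the larger of $\sigma\cdot t$ and
$\sigma\cdot(t+\one_i)$ is congruent to $q$ modulo $Q$.

Call a step $(\be,t,i)$ \emph{exceptional} if $t_i\in\{0,M_i-1\}$, or if it changes
at least two coordinates of the code. Any other step that joins distinct vertices
keeps all views and changes exactly one coordinate $\sigma$ of the code. The
\emph{anchor} of such a step is $(\be,t^*,\sigma)$, where
$t^*\in\{t,t+\one_i\}$ is the point with the larger value of $\sigma\cdot t^*$.

The two vertices joined by the step are $v(\be,t^*)$ and the tuple obtained from it
by lowering coordinate $\sigma$ of the code by one. They are determined by the
anchor and do not depend on $i$. So every anchor belongs to exactly one edge. For
an edge $\{u,v\}$, let $\operatorname{anc}(u,v)$ be the number of its anchors, and
let $\operatorname{exc}(u,v)$ be the number of exceptional steps that join $u$ and
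$v$.

\begin{lemma}\label{lem:count}
The following hold.
\begin{enumerate}
\item[(a)] Every edge satisfies
$w_{uv}\le\frac QZ\big(\operatorname{exc}(u,v)+\operatorname{anc}(u,v)\big)$.
\item[(b)] For each $\be$ and $\sigma$, there are at most $2|\Omega|/Q$ anchors
$(\be,t^*,\sigma)$.
\item[(c)] There are at most $2Z/Q$ exceptional steps.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $i$, at most one $i$-step has the anchor $(\be,t^*,\sigma)$, because
its other end must be $t^*-\sigma_i\one_i$. So for each $i$, at most
$\operatorname{exc}(u,v)+\operatorname{anc}(u,v)$ of the $i$-steps join $u$ and $v$.
Now apply~\eqref{eq:weight}.

(b) The number of points of $\Omega$ with a given vector of residues modulo $Q$ is
at most
\begin{equation}\label{eq:residue}
 \prod_{i=1}^h(L_i+1)\le2\prod_{i=1}^hL_i\le2|\Omega|/Q^h .
\end{equation}
Since $\sigma$ has an entry $\pm1$, exactly $Q^{h-1}$ residue vectors satisfy
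$\sigma\cdot t^*\equiv q$.

(c) The number of steps with $t_i\in\{0,M_i-1\}$ is
\[
 \sum_{i=1}^h\frac{2Z}{M_i+1}\le\frac{2Z}{Q}\sum_{i=1}^h256^{-i}\le\frac ZQ .
\]
Next, fix $i$ and two distinct vectors $\sigma,\sigma'\in S$. If an $i$-step changes
both of these coordinates, then $\sigma\cdot t$ and $\sigma'\cdot t$ have prescribed
residues modulo $Q$. The vectors $\sigma$ and $\sigma'$ are not parallel, so the
matrix that they form has a $2\times2$ minor equal to $\pm1$ or $\pm2$. This minor
is invertible modulo the odd number $Q$. Hence exactly $Q^{h-2}$ residue vectors
satisfy both congruences, and by~\eqref{eq:residue} there are at most $2Z/Q^2$ such
steps. There are at most $h9^h/2\le Q/2$ choices of $i$ and $\{\sigma,\sigma'\}$. So
at most $Z/Q$ steps change two or more coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:yesB}]
Let $(A,B)$ pass all tests, and give $v(\be,t)$ the label $p(A(\be),B(\be),t)$.
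This label depends on $t$ only through $\kappa(t)$. As in the proof of
Lemma~\ref{lem:yesA}, it depends on $\be$ only through the views. So it depends only
on the vertex, and it lies in the list. A step changes each coordinate
of~\eqref{eq:point2} by at most $1$, so every edge has stretch at most $2$.

Let $(\be,t^*,\sigma)$ be an anchor of an edge of nonzero stretch. A step with this
anchor changes $\rd(A(\be)\cdot t)$ or $\rd(B(\be)\cdot t)$, and it changes only
coordinate $\sigma$ of the code. Hence $\sigma=\pm A(\be)$ or $\sigma=\pm B(\be)$.
For each $\be$ this leaves at most two vectors $\sigma\in S$. By
Lemma~\ref{lem:count}(b), the edges of nonzero stretch have at most $4Z/Q$ anchors
in total. By parts (a) and (c), their total weight is at most $2+4=6$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noB}}

Fix $i$. We first show that, for most settings of the other clocks, the answers at
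scale $i$ can be read from the label. Call $t\in\Omega$ \emph{generic} if every
nonzero $(\delta_j)_{j>i}\in\{-2,\dots,2\}^{h-i}$ satisfies
\begin{equation}\label{eq:generic}
 \Big|\sum_{j>i}\delta_j(M_j-t_j)\Big|>3M_i
 \qquad\text{and}\qquad
 \Big|\sum_{j>i}\delta_jt_j\Big|>3M_i .
\end{equation}
This property depends only on $t_{i+1},\dots,t_h$.

\begin{lemma}\label{lem:generic}
At least half of the points of $\Omega$ are generic. Moreover, let $t$ be generic
and let $t'\in\{t,t+\one_i\}\cap\Omega$. Then
$\|p(\alpha,\beta,t)-p(\alpha',\beta',t')\|_1\ge L_i/4$ in each of the following
cases:
\begin{enumerate}
\item[(a)] $t_i\le M_i/2$ and $\alpha_i\ne\alpha_i'$;
\item[(b)] $t_i\ge M_i/2$ and $\beta_i\ne\beta_i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $5^{j-i}$ vectors $\delta$ have their last nonzero entry at position $j$.
Fix such a vector, and fix all coordinates of $t$ except $t_j$. Each inequality
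in~\eqref{eq:generic} then fails for at most $6M_i+1\le7M_i$ values of $t_j$. So the
fraction of points that are not generic is at most
\[
 \sum_{j>i}5^{j-i}\cdot\frac{14M_i}{M_j}\le14\sum_{l\ge1}\Big(\frac5{256}\Big)^l
 =\frac{70}{251}<\frac12 .
\]

In case (a), let $\delta=\alpha-\alpha'$ and consider
$\delta\cdot(M-t)=\sum_j\delta_j(M_j-t_j)$. The terms with $j<i$ have total absolute
value at most $2M_i/255$. The term with $j=i$ has absolute value between $M_i/2$
and $2M_i$. By~\eqref{eq:generic}, the sum of the terms with $j>i$ is either zero or
larger than $3M_i$ in absolute value. In both situations
$|\delta\cdot(M-t)|\ge M_i/2-2M_i/255$. Replacing $t$ by $t'$ changes
$\alpha'\cdot(M-t)$ by at most $1$, so
\[
 |\alpha\cdot(M-t)-\alpha'\cdot(M-t')|\ge M_i/2-2M_i/255-1\ge M_i/3 .
\]
After division by $Q$ and rounding, the first coordinates of the two points differ
by at least $L_i/3-1\ge L_i/4$. Case (b) is the same argument for the second
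coordinates, with $\delta=\beta-\beta'$ and with $t$ in place of $M-t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noB}]
Fix a labelling. Fix $e_j$ and $t_j$ for all $j\ne i$, in such a way that $t$ is
generic. For each $e=e_i$ and each $s=t_i$, choose a witness for the label of
$v(\be,t)$. Let $(\alpha(e,s),\beta(e,s))$ be its $i$-th pair.

At $s=0$, tests with the same clause give the same vertex, and hence the same
label. By Lemma~\ref{lem:generic}(a) with $t'=t$, they have the same value
$\alpha(e,0)$. Similarly, by part (b), $\beta(e,M_i)$ depends only on $X(e)$. By
Lemma~\ref{lem:switch}, at least $\gamma N$ tests have a switch. By
Lemma~\ref{lem:generic}, each switch gives an $i$-step whose two ends have labels
at distance at least $L_i/4$. In particular, these ends are distinct vertices.

Summing over the choices that we fixed, the number of such $i$-steps is at least
\[
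 N^{h-1}\cdot\frac{|\Omega|}{2(M_i+1)}\cdot\gamma N\ge\frac{\gamma Z}{4QL_i}.
\]
By~\eqref{eq:weight}, the edges of stretch at least $L_i/4$ have total weight at
least $\gamma/(4L_i)$. Lemma~\ref{lem:sum} with $\theta_i=L_i/4$ and
$\eta=\gamma/4$ gives the bound on the energy.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}
\begin{proof}
Write $D=D_\psi(K)$, and note that $D\ge1$. By concavity, $\psi(z)/z$ is
nonincreasing.

\emph{Lower bound.} Let $c=\gamma/10^4$. We may assume that $D\ge22$, since
otherwise $cD<1$. Let $r$ attain the maximum in~\eqref{eq:D}, and put
$a_j=\psi(2^jr)/(2^j\psi(r))$. Then $1=a_0\ge a_1\ge\cdots$. The sum
in~\eqref{eq:D} therefore has at least $22$ terms, which gives $K\ge2^{21}r$.

Let $h\ge1$ be the largest integer with $5r\cdot256^h\le K$. Every index $j$ in the
sum satisfies $2^j<5\cdot256^{h+1}$, so $j\le8h+10$. Bound the first eight terms and
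the last three terms by $1$, and group the others in blocks of eight. This gives
$D\le11+8\sum_{i=1}^ha_{8i}$, and hence $\sum_{i=1}^ha_{8i}\ge D/16$.

Take the instance of Section~\ref{sec:plane} and multiply all labels by $r$. After
a translation, they lie in $\{1,\dots,K\}^2$. If the formula is satisfiable,
Lemma~\ref{lem:yesB} gives a labelling of energy at most $6\psi(2r)\le12\psi(r)$. If
it is $\gamma$-far, we apply Lemma~\ref{lem:noB}, and then Lemma~\ref{lem:sum} with
$\eta=\gamma/4$ and $\theta_i=\psi(rL_i/4)\ge\psi(rL_i)/4$. Every labelling has
energy at least
\[
 \frac\gamma{32}\sum_{i=1}^h\frac{\psi(rL_i)}{L_i}
 =\frac{\gamma\,\psi(r)}{32}\sum_{i=1}^ha_{8i}
 \ge\frac{\gamma D\,\psi(r)}{512}>cD\cdot12\psi(r).
\]
For fixed $K$ the reduction takes polynomial time, so ratio $cD$ implies $\PP=\NP$.

\emph{Upper bound.} Kleinberg and Tardos~\cite{KT} give a polynomial time algorithm
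with constant ratio when the label metric is a hierarchically well-separated tree.
This covers all ultrametrics, because rounding their distances up to powers of $3$
loses only a constant factor.

Let $J=\lceil\log K\rceil$, and choose $\xi\in\{0,\dots,2^J-1\}^2$ uniformly. For
$0\le j<J$, the level-$j$ cell of a label $a$ is $\lfloor(a+\xi)/2^j\rfloor$. For
$a\ne b$, let $d_\xi(a,b)=\psi(2^{j+2})$, where $j$ is the largest level at which
their cells differ. The cells are nested, so $d_\xi$ is an ultrametric. Also
$\|a-b\|_1\le2^{j+2}$, so $d_\xi\ge d$.

Let $z=\|a-b\|_1>0$, and let $r$ now be the least power of two that exceeds $z$.
The level-$j$ cells of $a$ and $b$ differ with probability at most $z/2^j$. Hence
\[
 \mathbb{E}\,d_\xi(a,b)\le\psi(4z)+\sum_{j:\ z<2^j<K}\frac z{2^j}\cdot4\psi(2^j)
 \le4\psi(z)+4z\,\frac{\psi(r)}r\,D\le8D\,d(a,b).
\]
So the optimum for $d_\xi$ is, in expectation, at most $8D$ times the optimum for
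$d$. Running the algorithm of~\cite{KT} on $d_\xi$ gives expected ratio $O(D)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:plane}}
\begin{proof}
For $\psi(z)=z$ we have $D_\psi(K)=\lfloor\log K\rfloor+1$, so the first claim
follows from Theorem~\ref{thm:plane}. For the second, take $h=\lceil\log N\rceil$ and
$K=4L_h+1$. The instance has $\log n=O(h^2)$ and is built in time
$2^{O(\log^2m)}$. By Lemmas~\ref{lem:yesB} and~\ref{lem:noB}, its minimum energy is
at most $12$ in the satisfiable case, and at least
$\gamma h/32=\Omega(\sqrt{\log n})$ in the $\gamma$-far case.
\end{proof}

\subsection{Proof of Corollary \ref{cor:balanced}}
\begin{proof}
In the instance of Section~\ref{sec:general}, replace the label set by
$V\times\cL$. The list of $u$ consists of the pairs $(u,a)$ with $a$ in its old
list. The distance between $(u,a)$ and $(v,b)$ is $d(a,b)$ if $u=v$, and
$\max\{d(a,b),1\}$ otherwise. This is a metric.

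The labelling of Lemma~\ref{lem:yesA} now uses each label at most once, and its
energy is still at most $1$. No distance has decreased, so the bound of
Lemma~\ref{lem:noA} holds for all labellings, whether or not they respect the
capacity. The proof of Theorem~\ref{thm:main} now gives the two bounds in terms of
$n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lp}}
\begin{proof}
We may assume that $K$ is large. Let $h$ be the largest integer with
$4\cdot256^h+1\le K$. Apply the planar reduction to the formula that consists of all
eight clauses on three variables. This formula is $\frac1{24}$-far, so by
Lemma~\ref{lem:noB} every labelling has energy $\Omega(h)=\Omega(\log K)$.

Each set $R_e$ carries a distribution in which both $\alpha$ and $\beta$ are
uniform. Indeed, it only has to make the literal true on an event of probability
$1/3\le1/2$. For the vertex $v(\be,t)$, draw the pairs $(\alpha_i,\beta_i)$
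independently from these distributions, and let $\mu_{v(\be,t)}$ be the law of
$p(\alpha,\beta,t)$. This law depends only on the vertex, because the marginals do
not depend on the tests. It is supported on the list.

Couple the two ends of a step by using the same $(\alpha,\beta)$. The expected
distance is always at most $2$. If the step has an anchor $(\be,t^*,\sigma)$, the
expected distance is at most
\[
 \pi_\sigma=\Pr[\alpha=\pm\sigma]+\Pr[\beta=\pm\sigma].
\]
The numbers $\pi_\sigma$ do not depend on $\be$, and
$\sum_{\sigma\in S}\pi_\sigma\le2$. By Lemma~\ref{lem:count}, the value of the
relaxation is at most
\[
 \frac QZ\Big(2\cdot\frac{2Z}Q+\sum_{\sigma\in S}\pi_\sigma\cdot\frac{2Z}Q\Big)\le8 .
 \qedhere
\]
\end{proof}

\end{document}
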